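# Convolution Roots of Low-Rank Kernels Have Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of a convolution is at most the product of the ranks of its factors, and it can be far smaller: a kernel of arbitrarily large rank can be convolved down to rank two. We ask whether such a collapse is possible when a kernel is convolved with itself, as in the order-one proxy kernel of a weight-tied network. We prove that it is not. If some convolution power of a kernel has rank $r$, then the kernel has rank at most $(5r)^{3r}$, whatever the exponent, the kernel size and the dimension. We also bound the rank of every solution of a monic convolution equation with low-rank coefficients. These results extend theorems of Schinzel and of Fuchs, Mantova and Zannier on sparse polynomials, which correspond to diagonal kernels.

## 1. Introduction

A two-dimensional kernel of rank $r$ can be applied with $r$ pairs of one-dimensional filters, so rank is a natural measure of its complexity. Li et al. (2021) propose to study a convolutional network through the kernels of its Volterra expansion, which they call proxy kernels. They prove

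$$\operatorname{rank}(\mathbf G*\mathbf H)\le \operatorname{rank}(\mathbf G)\operatorname{rank}(\mathbf H)$$

for matrix and Tucker ranks, and observe that convolution tends to raise the rank. To learn about the filters from a proxy kernel, however, one needs an inequality in the opposite direction.

Such inequalities have been studied from two perspectives. The first counts terms. Rényi and Erdős conjectured that the number of terms of a polynomial $g$ is bounded in terms of that of $g^2$ (Erdős, 1949). Schinzel (1987) proved this for all powers, and Schinzel and Zannier (2009) showed that $g$ has at most $1+(4k)^{t-2}$ terms if $g^k$ has $t\ge2$ terms. Zannier (2008) treated compositions, and Fuchs et al. (2018) treated all monic equations with sparse coefficients. The number of terms of $g$ is the rank of the diagonal kernel formed by its coefficients.

The second perspective is the rank of Hermitian polynomials. D'Angelo and Lebl (2011) showed that two factors of arbitrarily large rank can have a product of rank two. Al Helal and Lebl (2025) obtained sharp lower bounds for powers, and their multiples, of a polynomial of bidegree $(1,1)$.

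These lower bounds concern either diagonal kernels or polynomials of very low degree. In this paper we ask the following question, which we have not seen posed.

*If $\mathbf G*\mathbf G$ has low rank, must $\mathbf G$ have bounded rank, however large its support?*

The proofs for sparse polynomials work with a short list of exponents and the gaps between them. A low-rank kernel may have no zero entry at all, so a different argument is needed. Our contributions are as follows.

- We prove that $\operatorname{rank}(\mathbf G^{*k})=r$ implies $\operatorname{rank}(\mathbf G)\le(5r)^{3r}$ for every $k\geq1$ (Theorem 1).
- We prove that a solution of $\mathbf G^{*k}+\mathbf F_1*\mathbf G^{*(k-1)}+\dots+\mathbf F_k=0$ has rank at most $(k+2r+32)^{400^r}$, where $r=\sum_j\operatorname{rank}(\mathbf F_j)$ (Theorem 3).
- We bound the rank of the filter of a weight-tied network, plain or residual, from its order-one proxy kernel (Corollary 7).

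Two ideas in the proofs come from earlier work. Deriving algebraic relations from a large common factor of a polynomial and its derivative is a method of Corvaja and Zannier (2008) and Schinzel and Zannier (2009). Comparing a bundle of differentials with its jets along a section goes back to Arakelov (1971).

Section 2 gives definitions and examples. Section 3 treats powers, Section 4 treats general equations, and Section 5 returns to networks. Two longer proofs are in the appendices.

**Notations.** Kernels are finitely supported complex arrays, written in bold. Convolutions have stride one and are not truncated. The unit impulse is $\delta$, and $\mathbf G^{*k}$ is the convolution of $k$ copies of $\mathbf G$. Degrees are total degrees unless a variable is indicated. A *general* point is one outside a proper algebraic subset.

## 2. Rank of Convolutions

In this section we translate rank into the language of polynomials, show how it can collapse, and list the standard properties used later.

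### 2.1 Symbols and Flattening

The *symbol* of a two-dimensional kernel is $G(x,y)=\sum_{i,j}\mathbf G(i,j)x^iy^j$. Convolution multiplies symbols. The matrix rank of $\mathbf G$ is the least $r$ such that

$$G(x,y)=\sum_{i=1}^r a_i(x)b_i(y),\qquad a_i\in\mathbb C(x),\ b_i\in\mathbb C(y).\tag{1}$$

We use (1) to define the rank, possibly infinite, of any $G\in\mathbb C(x,y)$. It is unchanged when $G$ is multiplied by a nonzero product $a(x)b(y)$. The rank is at most $r$ exactly when $\det(G(x_i,y_j))_{0\le i,j\le r}$ vanishes identically, so it can be computed on any small bidisc.

For a kernel in more dimensions, split the axes into two groups and take the rank of the resulting matricization. Tucker ranks are of this form. Substitute powers of $x$ for the variables of one group and powers of $y$ for the others, with exponents growing fast enough that no two rows or columns collide. This flattening respects convolution and preserves the ranks of the finitely many kernels involved. Hence **all results below hold for every matricization in every dimension**, and we only consider two variables.

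### 2.2 Examples of Rank Collapse

Put $z=xy$. The rank of $g(z)$ is the number of terms of $g$.

*Different kernels.* The identity $(1+z+\dots+z^{n-1})(1-z)=1-z^n$ takes rank $n$ to rank two.

*A kernel and its flip.* The polynomial $g(z)=(1-2z)(z^n-2^n)/(z-2)$ has $n+1$ terms, but $g(z)g(1/z)=(z^n-2^n)(z^{-n}-2^n)$ has three. Sequences of this type are due to Huffman (1962).

*Circular convolution.* The discrete Fourier transform preserves rank. Any kernel whose transform is a full-rank matrix of signs has circular square $\delta$.

*A kernel and itself.* Coppersmith and Davenport (1991) found the polynomial

$$g(z)=(1+2z-2z^2+4z^3-10z^4+50z^5+125z^6)(1-110z^6),$$

which has 13 terms while its square has 12. Thus $\prod_{i=0}^{n-1}g(z^{25^i})$ has rank $13^n$ and its square has rank $12^n$.

We will show that in the last situation, unlike the first three, the rank of the product must grow with the rank of the factor.

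### 2.3 Heights and Section Spaces

Let $\Lambda$ be an algebraic closure of $\mathbb C(x)$, and let $0\neq P\in L[y]$, where $L\subset\Lambda$ is finite over $\mathbb C(x)$. For a place $v$ of $L$, let $v(P)$ be the least order at $v$ of a coefficient of $P$. Define

$$h(P)=-\frac1{[L:\mathbb C(x)]}\sum_v v(P),\qquad \mu(P)=h\big(\gcd(P,P')\big),$$

where $P'=\partial P/\partial y$. The following facts are consequences of Gauss's lemma and the product formula $\sum_v v(u)=0$ for $u\in L^\times$.

1. The height $h$ is independent of $L$, invariant under scaling, and additive on products. It is nonnegative, and it is zero exactly when all roots of $P$ lie in $\mathbb C$. If $P\in\mathbb C[x][y]$ has coprime coefficients, then $h(P)=\deg_xP$.
2. If the roots $\alpha$ of $P$ have multiplicities $m_\alpha$, then $\mu(P)=\sum_\alpha(m_\alpha-1)\,h(y-\alpha)$.

Next, let $X\subset\mathbb C^p$ be an irreducible variety of dimension $n\ge1$, with coordinates $\xi_1,\dots,\xi_p$, and let $K$ be a finite extension of $\mathbb C(X)$. Let $\widetilde X$ be the normalization in $K$ of the projective closure of $X$. Put

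$$H_m(K)=\{u\in K:\ v(u)\ge m\min(0,v(\xi_1),\dots,v(\xi_p))\text{ for all prime divisors }v\text{ of }\widetilde X\}.$$

This is $H^0(\widetilde X,\mathcal O(m))$. These spaces increase with $m$, satisfy $H_mH_{m'}\subset H_{m+m'}$, and consist of elements integral over $\mathbb C[X]$.

3. For $m\geq1$ we have $\dim H_m(K)\le[K:\mathbb C(X)]\deg(X)\,m^n+n$. Indeed, $H_m(K)$ maps $\widetilde X$ finitely onto a nondegenerate projective variety, and the degree of such a variety exceeds its codimension.
4. Suppose a product $AC$ of polynomials over $K$ has coefficients in $H_m(K)$, and some coefficient of $C$ is $1$. Then $A$ has coefficients in $H_m(K)$, by Gauss's lemma.
5. If $a\in\mathbb C(x)^p$ satisfies the equations of $X$, then $\xi\mapsto a$ extends to a $\mathbb C$-algebra homomorphism $\phi$, with values in $\Lambda$, on the integral closure of $\mathbb C[X]$ in any algebraic extension. We call $\phi$ a *specialization* and apply it to polynomials coefficientwise.

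## 3. From Convolution Powers to Their Roots

**Theorem 1.** *Let $\mathbf G\ne0$ and $k\ge1$. If $\mathbf G^{*k}$ has rank $r$, then $\operatorname{rank}(\mathbf G)\le(5r)^{3r}$.*

Consequently, every convolution power of a kernel of rank $R$ has rank at least $(\frac13-o(1))\ln R/\ln\ln R$ as $R\to\infty$.

The proof has two parts. We first show that a specialization which creates many multiple roots must annihilate a nonzero function of small degree. We then use such functions to cut out a variety of bounded degree on which the $k$-th root already exists.

### 3.1 Multiple Roots Under Specialization

**Lemma 2.** *Let $\ell,M\ge1$ be integers and $0<\epsilon\le1$. Let $0\ne A\in K[y]$ have coefficients in $H_\ell(K)$ and no multiple root outside $\mathbb C$. Suppose that a specialization $\phi$ is injective on $H_{\ell M}(K)$ and that*

$$\dim H_{\ell M}(K)<\exp\sqrt{\epsilon M/2}.\tag{2}$$

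*Then $P=\phi(A)$ satisfies $h(P)=0$ or $\mu(P)<\epsilon h(P)$.*

**Proof.** Suppose that $\mu(P)\ge\epsilon h(P)>0$. Let $E$ be the $\mathbb C$-span of the coefficients of $A$. Dividing $A$ by a factor $y-c$ with $c\in\mathbb C$ changes none of $E$, $h(P)$ and $\mu(P)$. We may therefore assume that $A$ is squarefree.

Let $S=\bigoplus_{m\ge0}S_mT^m\subset K[T]$ be the normalization of the graded ring $\mathbb C[ET]$. It is finite over $\mathbb C[ET]$, and $S_0=\mathbb C$. Since $h(P)>0$, we have $\dim E\ge2$, so $S$ has Krull dimension at least two. Put $s_m=\dim S_m$ and $s_{-1}=0$.

Choose $L$ finite over $\mathbb C(x)$ and containing every $\phi(S_m)$. Each $u\in S_m$ satisfies a monic equation whose $j$-th coefficient is a form of degree $jm$ in elements of $E$. Hence $S_m\subset H_{\ell m}(K)$, and

$$v(\phi(u))\ge m\,v(P)\quad\text{for all }u\in S_m\text{ and all places }v\text{ of }L.\tag{3}$$

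*Step 1: ideals of codimension two.* For $t\in\mathbb C$, let $I_t\subset S$ be the ideal generated by $A(t)T$ and $A'(t)T$. Each closed point $z$ of the cone $\operatorname{Spec}S$, other than its vertex, specializes $AT$ to a nonzero polynomial $A_z\in\mathbb C[y]$. This polynomial is squarefree for general $z$. Therefore the set of pairs $(z,t)$ with $z$ not the vertex and $A_z(t)=A_z'(t)=0$ has dimension at most $\dim S-1$.

It follows that $I_t$ has codimension at least two for all but finitely many $t$. In a normal domain, the associated primes of a nonzero principal ideal have codimension one. So for these $t$ the two generators form a regular sequence, and

$$\dim(S/I_t)_m=s_m-2s_{m-1}+s_{m-2}\qquad(m\ge1).\tag{4}$$

*Step 2: counting zeros.* Let $Q=\gcd(P,P')$. When $Q(t)\neq0$, put $\lambda_v(t)=v(Q(t))-v(Q)\ge0$. The product formula gives

$$\sum_v\lambda_v(t)=[L:\mathbb C(x)]\,\mu(P).$$

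By Gauss's lemma and $v(P')\geq v(P)$, both $v(P(t))$ and $v(P'(t))$ are at least $v(P)+\lambda_v(t)$. With (3), this gives

$$v(\phi(u))\ge m\,v(P)+\lambda_v(t)\quad\text{whenever }uT^m\in I_t.\tag{5}$$

For fixed $t$, only finitely many $v$ have $\lambda_v(t)>0$. For fixed $v$, only finitely many $t$ do, namely roots of the reduction of $Q$ after scaling it to $v(Q)=0$. Put $N=\lfloor M/\epsilon\rfloor+1$. We can thus choose $t_1,\dots,t_N$ satisfying (4) so that the functions $v\mapsto\lambda_v(t_i)$ have disjoint supports.

Let $m\le M$, and let $uT^m$ lie in all the ideals $I_{t_i}$. If $\phi(u)\ne0$, summing (5) over $v$ gives

$$0\ge-m\,h(P)+N\mu(P)>0,$$

which is impossible. So $\phi(u)=0$, and $u=0$ by injectivity. Thus $S_m$ embeds in $\bigoplus_i(S/I_{t_i})_m$, and

$$s_m\le N(s_m-2s_{m-1}+s_{m-2})\qquad(1\le m\le M).\tag{6}$$

*Step 3: growth.* Put $\rho=N^{-1/2}$. We claim that $s_{m-1}\le(1-\rho)s_m$ for $0\le m\le M$. This is clear for $m=0$. If it holds for $m-1$, then (6) gives

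$$(1-\rho^2)s_m\ge2s_{m-1}-s_{m-2}\ge(1+\rho)s_{m-1},$$

which proves it for $m$. Since $N\le2M/\epsilon$, we obtain $s_M\ge\exp(\rho M)\ge\exp\sqrt{\epsilon M/2}$. This contradicts (2). ∎

### 3.2 Proof for Theorem 1

Clear negative powers in the symbol $G$, remove its factors $y-c$ with $c\in\mathbb C$, and divide by its leading coefficient in $y$. The ranks of $G$ and $G^k$ are unchanged. Now $G\in\mathbb C(x)[y]$ is monic and has no root in $\mathbb C$. If $G=1$ we are done.

Otherwise, the coefficients of $G^k$ span a space with a basis $1,a_1,\dots,a_{r-1}$, where $r\ge2$. We can write $G^k=\mathcal F(a(x),y)$, where

$$\mathcal F(\xi,y)=b_0(y)+\xi_1b_1(y)+\dots+\xi_{r-1}b_{r-1}(y)$$

is monic in $y$.

Put $M=(5r)^3$. Consider the irreducible varieties $X\subset\mathbb C^{r-1}$ that contain the curve $a(x)$ and satisfy $\deg X\le M^{r-1-\dim X}$. The whole space is one of them. Choose one of least dimension $n$, so $n\ge1$. Let $K=\mathbb C(X)$, and let $\phi$ be a specialization extending $\xi\mapsto a$.

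We claim that $\phi$ is injective on $H_M(K)$. Suppose that $0\ne u\in H_M(K)$ and $\phi(u)=0$. The prime ideal $\ker\phi$ contains a prime of codimension one containing $u$. This prime is a component of the zero divisor of the section $u$ on $\widetilde X$. Its image in $X$ has dimension $n-1$, has degree at most $M\deg X$, and contains the curve. This contradicts the choice of $X$.

By Property 3 and the inequality $\ln s\le\frac34\sqrt s$,

$$\dim H_M(K)\le M^{r-1}+r-1\le M^r<\exp(\sqrt M/2).$$

So Lemma 2 is available with $\ell=1$ and $\epsilon=1/2$.

Factor $\mathcal F=\prod_jA_j^{e_j}$ into powers of distinct monic irreducible polynomials over $K$. By Property 4, every monic factor of $\mathcal F$ has coefficients in $H_1(K)$. Suppose that some $e_j$ is not divisible by $k$, and put

$$A=\prod_{k\nmid e_j}A_j,\qquad P=\phi(A).$$

The roots of $P$ are roots of $G$, so $h(P)>0$. A simple root of $P$ would occur in $G^k=\prod_j\phi(A_j)^{e_j}$ with multiplicity congruent modulo $k$ to an $e_j$ that is not divisible by $k$. Hence all roots of $P$ are multiple, and $\mu(P)\ge h(P)/2$ by Property 2. This contradicts Lemma 2.

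Therefore $\mathcal F=\mathcal G^k$ for a monic $\mathcal G$ with coefficients in $H_1(K)$. Monic $k$-th roots are unique, so $G=\phi(\mathcal G)$. We conclude that

$$\operatorname{rank}(G)\le\dim H_1(K)\le M^r=(5r)^{3r}.\qquad∎$$

## 4. General Convolution Equations

We now replace the power equation by an arbitrary monic equation.

**Theorem 3.** *Let $\Phi\in\mathbb C[\xi_1,\dots,\xi_p,\eta_1,\dots,\eta_q,w]$ be monic in $w$, and let $d\ge\max(32,\,p+q,\,\deg\Phi)$ be an integer. If $a\in\mathbb C(x)^p$, $b\in\mathbb C(y)^q$ and $G\in\mathbb C(x,y)$ satisfy*

$$\Phi(a(x),b(y),G(x,y))=0,$$

*then $\operatorname{rank}(G)\le d^{\,20^{p+q}}$.*

To obtain the statement in the introduction, write each $F_j$ in the form (1). This gives $p=q=r$ and $\deg\Phi\le k+1$. For diagonal kernels we recover Theorem 1.1 of Fuchs et al. (2018), with an explicit bound. The first example of Section 2.2 shows that monicity is needed.

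For a power equation, the multiple roots were evident. Here we must show that they exist. We attach a branch polynomial to the equation, bound its multiple roots from above and from below, and conclude that it is constant.

### 4.1 Elimination of Variables

We use induction on $p+q$. If $p=0$ or $q=0$, then $G$ is algebraic over $\mathbb C(y)$ or $\mathbb C(x)$. It therefore lies in that field and has rank at most one.

Suppose that $R(a(x))=0$ for a nonzero polynomial $R$ of degree at most $d^{19}$. After a linear change of $\xi$, we may take $R$ monic in $\xi_p$. The resultant $\operatorname{Res}_{\xi_p}(R,\Phi)$ is monic in $w$, has degree at most $d^{20}$, and vanishes at $(a,b,G)$. It does not involve $\xi_p$, so the induction hypothesis with $d^{20}$ in place of $d$ gives the theorem. The same argument applies to $b$. From now on we assume:

> **(∗)** Neither $a(x)$ nor $b(y)$ satisfies a nonzero polynomial relation over $\mathbb C$ of degree at most $d^{19}$.

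It follows that a nonzero polynomial in $(\xi,\eta)$ of degree at most $d^{19}$ stays nonzero under either or both of the substitutions $\xi=a(x)$ and $\eta=b(y)$.

### 4.2 The Branch Polynomial

Replacing $\Phi$ by a factor, we assume it irreducible. Let $\Delta(\xi,\eta)$ be the product of the distinct irreducible factors of its discriminant in $w$. Then $\deg\Delta\le d^2$.

Let $\Psi\in\mathbb C(x)[\eta,w]$ be an irreducible factor of $\Phi(a(x),\eta,w)$, monic in $w$, with $\Psi(x,b(y),G)=0$. Put $e=\deg_w\Psi\le d$. Choose a cofinite set $U\subset\mathbb C$ on which $a$ and the coefficients of $\Psi$ are regular, and such that $\Delta(a(x),\cdot)$ is a nonzero polynomial for each $x\in U$.

The normalization $Z$ of $\{\Psi=0\}$ is a finite cover of $U\times\mathbb C^q$ of degree $e$. By the Zariski–Nagata purity theorem, its branch locus is a hypersurface or is empty. It lies in $\{\Delta(a(x),\eta)=0\}$. Write its reduced equation as

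$$D(\eta)B(x,\eta)=0,$$

where every irreducible factor of $B\in\mathbb C[x,\eta]$ involves both $x$ and $\eta$. Then $DB$ divides $\Delta(a(x),\eta)$ in $\mathbb C(x)[\eta]$.

Let $\beta(y)$ be a common denominator of the $b_i$, and put

$$P=\beta(y)^{d^2}B(x,b(y))\in\mathbb C[x][y].$$

By (∗), the coefficients of $P$ in $y$ span the same subspace of $\mathbb C[x]$ as the coefficients of $B$ in $\eta$. They are therefore coprime, and $h(P)=\deg_xB$.

**Lemma 4.** *We have $\mu(P)\le h(P)/(4d^4)$.*

**Proof.** See Appendix A. ∎

**Lemma 5.** *We have $h(P)\le2d^4\mu(P)$.*

**Proof.** See Appendix B. ∎

Together the two lemmas force $h(P)=0$, so $B$ is constant.

### 4.3 Separation of Variables

**Lemma 6.** *If $B$ is constant, then $\operatorname{rank}(G)\le d^{q+1}+q$.*

**Proof.** The cover $Z$ is unramified over $U\times Y$, where $Y=\{D\ne0\}\subset\mathbb C^q$. Choose $(x_0,y_0)$ general. By (∗), $G(x_0,y_0)$ is a simple root of $\Psi(x_0,b(y_0),w)$, and it defines a point $z\in Z$ over $U\times Y$.

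Let $U_1$ and $Y_1$ be the components through $z$ of the preimages of $U\times\{b(y_0)\}$ and $\{x_0\}\times Y$. Both of their fundamental groups fix $z$ under monodromy. Hence $U_1\times Y_1\to U\times Y$ lifts to $Z$, sending $(z,z)$ to $z$. The lift is a map of finite unramified covers, so it is algebraic. Thus $w$ becomes a regular function on $U_1\times Y_1$.

Each slice $w(u,\cdot)$ satisfies a monic equation whose coefficients are polynomials of degree at most $d$ in $\eta$. All slices therefore lie in $H_d(\mathbb C(Y_1))$, formed over $\mathbb C^q$. This space has dimension at most $d^{q+1}+q$ by Property 3.

Near $(x_0,y_0)$ we have $G(x,y)=w(\tilde x,\tilde b(y))$, where $\tilde x\in U_1$ and $\tilde b(y)\in Y_1$ are the local lifts. Since rank can be computed on a bidisc, the lemma follows. ∎

As $d^{q+1}+q\le d^{\,20^{p+q}}$, this completes the proof of Theorem 3.

## 5. An Application to Weight-Tied Networks

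Consider the single-channel networks

$$\mathbf x_j=\sigma_j(\mathbf G*\mathbf x_{j-1}+\beta_j)\quad\text{(plain)},\qquad \mathbf x_j=\mathbf x_{j-1}+\sigma_j(\mathbf G*\mathbf x_{j-1}+\beta_j)\quad\text{(residual)},$$

for $j=1,\dots,k$, acting on signals on the whole lattice. The filter is shared, while the scalar biases and the activations may vary. At zero input all hidden signals are constant. Assume that $\sigma_j$ has a nonzero derivative $c_j$ at the constant it receives.

**Corollary 7.** *Suppose that the order-one proxy kernel, that is, the kernel of the derivative of the network at zero input, has rank $r\geq1$. Then $\operatorname{rank}(\mathbf G)\le(5r)^{3r}$ for the plain network, and $\operatorname{rank}(\mathbf G)\le(k+2r+32)^{400^r}$ for the residual network.*

**Proof.** By the chain rule, the two proxy kernels are

$$c_1\cdots c_k\,\mathbf G^{*k}\qquad\text{and}\qquad(\delta+c_1\mathbf G)*\dots*(\delta+c_k\mathbf G).$$

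Apply Theorem 1 to the first. For the second, apply Theorem 3 with

$$\Phi=(c_1\cdots c_k)^{-1}\Big(\prod_{j=1}^k(1+c_jw)-\sum_{i=1}^r\xi_i\eta_i\Big).\qquad∎$$

The restriction to one channel is necessary. The two-channel filter $\begin{pmatrix}\delta&\mathbf H\\0&-\delta\end{pmatrix}$ squares to the identity for every $\mathbf H$.

## 6. Discussion

A kernel of large rank cannot have a convolution power of bounded rank, and it cannot solve a monic equation of bounded degree whose coefficients have bounded rank. With tied weights, a low-rank proxy kernel thus constrains the filter independently of its size. Without tying, it does not.

We do not claim that the bounds are sharp, and they are too large to be informative at ordinary kernel sizes. For diagonal kernels and fixed $k$, the bound of Schinzel and Zannier (2009) is asymptotically better than Theorem 1. We have also not removed the dependence on depth in the residual case, or proved a version for approximate rank.

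## Appendix A. Proof for Lemma 4

We keep the notation of Section 4.2 and may assume that $h(P)>0$. We apply Lemma 2 to the factors of $\Delta$ one or two at a time, so that their fields of definition have small degree.

Take $X=\mathbb C^p$. Let $\Omega$ be an algebraic closure of $\mathbb C(\xi)$, and extend $\xi\mapsto a$ to a specialization $\phi$ on the integral closure of $\mathbb C[\xi]$ in $\Omega$. The norm of a nonzero $u\in H_m(K)$ is a nonzero polynomial in $\xi$ of degree at most $m[K:\mathbb C(\xi)]$. It is divisible by $u$ in the integral closure. By (∗),

$$\phi\text{ is injective on }H_m(K)\text{ whenever }m[K:\mathbb C(\xi)]\le d^{19}.\tag{7}$$

### A.1 Lifting the Factors

Fix a monomial order on $\eta$ that refines the degree. Write $\Delta=\gamma(\xi)\prod_j\Theta_j$, where the $\Theta_j\in\Omega[\eta]$ are irreducible with leading coefficient one. There are at most $d^2$ factors, and $\phi(\gamma)\ne0$.

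For a set $I$ of one or two indices, put $\Delta_I=\gamma\prod_{j\in I}\Theta_j$. The Galois group permutes the $\Theta_j$, so $\Delta_I$ is defined over a field $K_I$ of degree at most $d^{2|I|}$ over $\mathbb C(\xi)$. Its coefficients lie in $H_{d^2}(K_I)$ by Property 4.

We use the following theorem of Kaltofen (1995). For polynomials of degree at most $n\ge2$ in at least two variables, there are integer polynomials in the coefficients, of degree at most $12n^6$, that all vanish exactly when the polynomial has degree less than $n$ or is reducible over the algebraic closure.

If $\Delta_{\{j\}}$ is not linear, one of these polynomials takes a nonzero value at it, and this value lies in $H_{12d^{14}}(K_{\{j\}})$. Since $12d^{16}\le d^{19}$, the value is not annihilated by $\phi$, by (7). So $\phi(\Delta_{\{j\}})$ is irreducible over $\Lambda$. The same is clear for linear factors.

Now $B$ is squarefree and divides $\phi(\Delta)$. It is therefore proportional over $\Lambda$ to $\prod_{j\in J}\phi(\Delta_{\{j\}})$ for some set $J$ of indices. For $I\subset J$ of size one or two, put

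$$A_I=\beta(y)^{d^2}\Delta_I(b(y))\in K_I[y],\qquad P_I=\phi(A_I).$$

Up to scalars and factors in $\mathbb C(y)$, we have $P=\prod_{j\in J}P_{\{j\}}$ and $P_I=\prod_{j\in I}P_{\{j\}}$. Thus $h(P_I)\le h(P)$. Moreover,

$$\mu(P)\le\sum_I\mu(P_I).\tag{8}$$

To check (8), use Property 2. Let a root $\alpha\notin\mathbb C$ have multiplicity $m_j$ in $P_{\{j\}}$, and fix $i$ with $m_i>0$. If all other $m_j$ vanish, the set $\{i\}$ accounts for $\alpha$. Otherwise, the pairs $\{i,j\}$ with $m_j>0$ contribute the weights $m_i+m_j-1$, whose sum is at least $\sum_{j\in J}m_j-1$.

### A.2 Applying Lemma 2

We check that $A_I$ has no multiple root outside $\mathbb C$. Since $h(P)>0$, the polynomial $\Delta$ involves $\xi$. After a linear change of $\xi$, its leading coefficient in $\xi_1$ depends only on $\eta$. The resultant $\operatorname{Res}_{\xi_1}(\Delta,\partial\Delta/\partial\xi_1)$ is nonzero and has degree at most $d^4$. By (∗), the resultant and the leading coefficient stay nonzero at $\eta=b(y)$. Hence $\Delta(\xi,b(y))$ is squarefree in $\mathbb C(y)[\xi]$.

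All repeated irreducible factors of $\beta^{d^2}\Delta(\xi,b(y))\in\mathbb C[\xi,y]$ therefore lie in $\mathbb C[y]$. So its multiple roots in $\Omega$ lie in $\mathbb C$, and the same holds for $A_I$.

Take $\ell=d^2$, $M=d^{13}$ and $\epsilon=1/(4d^8)$. Injectivity on $H_{\ell M}(K_I)$ follows from (7). Since $p\le d$ and $d\ge32$, Property 3 gives

$$\dim H_{\ell M}(K_I)\le d^{15p+4}+p\le d^{16d}<\exp\sqrt{d^5/8},$$

which is (2). Lemma 2 yields $\mu(P_I)\le\epsilon h(P_I)\le\epsilon h(P)$. There are at most $d^4$ sets $I$, so (8) proves Lemma 4. ∎

## Appendix B. Proof for Lemma 5

Write $h=h(P)=\deg_xB$ and assume that $h>0$. Choose $y_0$ general, and put $\eta_0=b(y_0)$ and $w_0=G(x,y_0)$. By (∗), $D(\eta_0)\ne0$ and $w_0$ is a simple root of $\Psi(x,\eta_0,w)$ over $\mathbb C(x)$. The polynomial $B(x,\eta_0)$ has degree $h$. All its zeros lie in $U$, because the coefficients of $P$ are coprime.

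For $v\in\mathbb P^1$, let $n_v$ be the multiplicity of $v$ as a zero of $B(x,\eta_0)$ if this multiplicity is at least two. Let $n_v=0$ otherwise, including at infinity. Factor $P=\prod_jP_j^{e_j}$ into powers of distinct irreducibles in $\mathbb C[x,y]$. Since $y_0$ is general,

$$\nu:=\sum_vn_v=\sum_{e_j\ge2}e_j\deg_xP_j\le2\mu(P).\tag{9}$$

We will show that $h\le d^4\nu$ by estimating the degree of one vector bundle in two ways.

### B.1 An Auxiliary Surface

The polynomial $\Psi(x,\eta_0+t\theta,w)$ is irreducible in $\mathbb C(x)[\theta,t,w]$. Indeed, the substitution is a change of variables once $t$ is inverted, and monicity excludes the factor $t$. It therefore defines an irreducible plane curve over $\mathbb C(x,\theta)$. This curve has the smooth rational point $(t,w)=(0,w_0)$, so it is absolutely irreducible. It remains so when $\theta$ is given a general value in $\mathbb C^q$, which we now fix.

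Let $\Sigma$ be a smooth projective model of the surface $\Psi(x,\eta_0+t\theta,w)=0$ on which $x$ and $t$ are morphisms to $\mathbb P^1$. Write $\pi$ for the morphism $x$. Its general fibre is connected, of genus $g\le(d-1)(d-2)/2$.

Let $\Gamma$ be the fibre of $t$ over a general value $t_1\ne0$. It is a smooth curve, possibly disconnected, and it is finite of degree $e$ over the $x$-line. Put

$$\mathcal E=\pi_*\big(\omega_{\Sigma/\mathbb P^1}(\Gamma)\big).$$

This is a vector bundle of rank $g+e-1$ on $\mathbb P^1$.

### B.2 Lower Bound for the Degree

The point $\eta_1=\eta_0+t_1\theta$ is general in $\mathbb C^q$. Since $Z$ is normal, its singular locus does not dominate $\mathbb C^q$, so its fibre over $\eta_1$ is smooth. That fibre is therefore the part of $\Gamma$ above $U$.

The polynomial $B(x,\eta_1)$ has $h$ distinct zeros in $U$, and above each of them $Z$ has fewer than $e$ points. Hence the ramification divisor of $\Gamma\to\mathbb P^1$ has degree at least $h$. By Riemann–Hurwitz and Riemann–Roch, $\deg\pi_*\omega_{\Gamma/\mathbb P^1}$ is half of this degree.

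Adjunction gives the exact sequence

$$0\to\pi_*\omega_{\Sigma/\mathbb P^1}\to\mathcal E\to\pi_*\omega_{\Gamma/\mathbb P^1}\to R^1\pi_*\omega_{\Sigma/\mathbb P^1}.$$

We use two published facts about a morphism with connected fibres from a smooth complex projective surface onto a smooth curve. The direct image of the relative canonical sheaf has nonnegative degree (Fujita, 1978). Its first higher direct image is the structure sheaf (Kollár, 1986, Proposition 7.6). A subsheaf of the structure sheaf has nonpositive degree, so

$$\deg\mathcal E\ge h/2.\tag{10}$$

### B.3 Upper Bound for the Degree

A rational section of $\mathcal E$ is a differential $u\,dt$ on the generic fibre of $\pi$, with at most simple poles on $\Gamma$ and no other poles. At the point $(0,w_0)$, where $t$ is a local parameter, expand

$$u=\sum_{j\ge0}u_j(x)t^j.$$

A nonzero differential of this kind has at most $2g-2+e$ zeros. It is therefore determined by $u_0,\dots,u_{2g-2+e}$.

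We claim that if the section is regular at $v\in\mathbb P^1$, then

$$\operatorname{ord}_v(u_j)\ge-(j+1)n_v\qquad(j\ge0).\tag{11}$$

Let $s$ be a local coordinate at $v$, put $n=n_v$, and consider the map

$$(s,\tau)\mapsto\big(x(s),\ \eta_0+s^n\tau\theta\big)$$

on a small bidisc $\mathbb D$. There is a graph $C=\{s=s(\tau)\}$ through the origin such that $\mathbb D\setminus C$ maps into $U\times\mathbb C^q$ and avoids the branch locus. To see this, recall that $D(\eta_0)\neq0$ and distinguish three cases.

- If $v$ is not a zero of $B(x,\eta_0)$, take $C=\{s=0\}$. This includes $v=\infty$, since $B(x,\eta_0)$ has full degree $h$.
- If $v$ is a simple zero, then $n=0$ and $v\in U$. Take $C$ to be the zero set of $B(x(s),\eta_0+\tau\theta)$, which is a graph by the implicit function theorem.
- If $v$ is a multiple zero, then $B(x(s),\eta_0+s^n\tau\theta)$ is $s^n$ times a unit. Take $C=\{s=0\}$.

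The pullback of $Z$ to $\mathbb D\setminus C$ is an unramified cover. The fundamental group of $\mathbb D\setminus C$ is generated by a loop in $\{\tau=0\}$, and over that loop the cover has the section $w_0$. So $w_0$ continues to a single-valued holomorphic root $w(s,\tau)$ on $\mathbb D\setminus C$. It satisfies a monic equation with meromorphic coefficients, so it is meromorphic on $\mathbb D$.

We obtain a meromorphic map $\mathbb D\dashrightarrow\Sigma$ on which $t=s^n\tau$. It is holomorphic away from isolated points, and it avoids $\Gamma$ if $\mathbb D$ is small. Regularity of the section at $v$ means that $u\,dt\wedge ds$ is holomorphic near $\pi^{-1}(v)$, away from $\Gamma$. By Hartogs's theorem, its pullback

$$\sum_{j\ge0}u_j(x(s))\,s^{(j+1)n}\tau^j\;d\tau\wedge ds$$

is holomorphic on $\mathbb D$. This proves (11).

By (11), the coefficients $u_0,\dots,u_{2g-2+e}$ embed $\mathcal E$ in a direct sum of copies of $\mathcal O((2g-1+e)\nu)$. Since $g+e-1\le d^2/2$ and $2g-1+e\le d^2$,

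$$\deg\mathcal E\le(g+e-1)(2g-1+e)\,\nu\le d^4\nu/2.$$

Together with (9) and (10), this gives $h\le d^4\nu\le2d^4\mu(P)$. ∎
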